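\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\vt}{\vk{\theta}}
\newcommand{\vT}{\vk{\Theta}}
\newcommand{\vv}{\vk{\vartheta}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\HH}{\mathcal{H}_\alpha}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\oG}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[2]{\noindent\textsc{Proof of #1} \ref{#2}\ }

\begin{document}

\centerline{\Large\bf Extremes of Chi-Square Processes with Widely Separated Clocks}
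\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: We study the supremum over $[0,1]$ of a sum of $m$ squared independent stationary Gaussian processes, each running at its own speed. The number $m$ is fixed, and the processes have a common local exponent and satisfy Berman's condition. We determine the high quantiles of the supremum up to $o(1)$, uniformly over all speeds whose maximum is bounded away from zero. The centered supremum has a Gumbel limit if all speeds tend to infinity, at any rates, and a randomly shifted Gumbel limit if some do and the others converge. For widely separated speeds the classical constant must be corrected by a Dirichlet ballot probability. As applications we obtain exact tail asymptotics for several models of random speeds with infinite mean.

\section{Introduction}
Let $X_1,\ldots,X_m$ be independent centered stationary Gaussian processes with continuous paths, whose covariance functions satisfy, for some $\alpha\in(0,2]$,
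\begin{equation}\label{loc}
r_i(t)=1-|t|^\alpha+o(|t|^\alpha),\quad t\to0,\qquad r_i(t)<1,\quad t>0.
\end{equation}
For a vector of speeds $\vt\in[0,\infty)^m$ put
$$\zeta_{\vt}(t)=\sum_{i=1}^m X_i^2(\theta_it),\qquad M(\vt)=\sup_{t\in[0,1]}\zeta_{\vt}(t).$$
Constants in front of $|t|^\alpha$, and the length of the time interval, can be absorbed into $\vt$. Let $\oG$ be the chi-square survival function with $m$ degrees of freedom, let $\vk O$ be uniform on the unit sphere of $\R^m$ and independent of everything else, and set
$$\psi(v)=v^{1/\alpha}\,\oG(v),\qquad \sigma_{\vt}(\vk o)=\Bigl(\sum_{i=1}^m\theta_i^\alpha o_i^2\Bigr)^{1/\alpha}.$$
D\c{e}bicki, Hashorva and Ji \cite{DHJ} studied this process with a \emph{bounded} random vector of speeds $\vT$, independent of the $X_i$. Unless $\vT$ vanishes almost surely, their Proposition 4.2 can be written as
\begin{equation}\label{old}
\pk{M(\vT)>v}\sim \HH\,\E{\sigma_{\vT}(\vk O)}\psi(v),\qquad v\to\infty,
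\end{equation}
where $\HH$ is Pickands' constant.

A special feature of their model is that every degree of freedom has its own clock. In this paper we ask what happens when the speeds are neither bounded nor comparable, as when a risk has both fast and slow factors.

Formula \eqref{old} suggests that a slow component supplies a degree of freedom while its speed is immaterial. This is false. For instance, if $\alpha=m=2$ and $\vt=(n,n^\beta)$ with $0<\beta<1$, then the intensity suggested by \eqref{old} must be multiplied by $\sqrt\beta$ to give the limit law of $M(\vt)$. In general, the average over the sphere in \eqref{old} has to be restricted to an explicit set of directions determined by the logarithms of the speeds. We prove this with no condition on the ratios of the speeds.

Tail asymptotics of chi-square processes go back to \cite{Albin,Berman,Lindgren,Pit94}; see \cite{LiuJi} for components with different covariance functions, and \cite{AHJL,LingTan} for Gumbel limits. Heavy-tailed time horizons are treated in \cite{AD} for Gaussian processes and in \cite{TanH} for chi-processes; they correspond to $\Theta_1=\cdots=\Theta_m$. In these works the ratios of the speeds stay fixed, and no direction is lost. The closest phenomenon known to us occurs in the critical case of Derrida's generalized random energy model, where a Poisson intensity is multiplied by the probability that a Gaussian bridge stays below a barrier \cite{BK,Kistler,KS}. From that literature we borrow the idea of imposing barriers before estimating pair probabilities. Our local analysis uses Albin's last-exceedance decomposition \cite{Albin} and the conditional limit calculation of \cite[Section 4]{DHJ}.

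We give three applications. The first concerns speeds which are powers of one parameter. The second concerns i.i.d.\ speeds with tail index in $(0,1)$, for which the order of the tail does not depend on $m$. The third concerns i.i.d.\ speeds with tail asymptotic to $A/x$.

The main results are stated in Section 2 and discussed in Section 3. Section 4 contains the applications and Section 5 the proofs. Two elementary lemmas are proved in the Appendix.

\section{Model Description and Main Results}
Throughout, $m\ge1$ is fixed and the following condition is in force.

\medskip
{\bf Assumption A}: The processes $X_i$ are as in the Introduction, and Berman's condition $r_i(t)\ln t\to0$, $t\to\infty$, holds for $1\le i\le m$.
\medskip

Write $\tmax$ and $\tmin$ for the largest and smallest speed, and $E$ for a unit exponential random variable independent of everything else. With $c_m=2^{1-m/2}/\Gamma(m/2)$ and $\nu=1/\alpha+m/2-1$ we have $\psi(v)\sim c_mv^\nu e^{-v/2}$. For an integer $N\ge1$ put
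$$\ell_i=2\ln\bigl(N(2+\theta_i)\bigr),\qquad \ell=\max_i\ell_i,$$
and define the set of \emph{admissible directions}
$$D=\Bigl\{\vk o:\ |\vk o|=1,\ \sum_{i:\,\theta_i\le\theta_j}o_i^2\le\frac{\ell_j}{\ell}\ \text{ for }1\le j\le m\Bigr\}.$$
The normalizing constants are
\begin{equation}\label{defT}
\TT(\vt,N)=c_m\HH N\ell^{\,\nu}\,\E{\sigma_{\vt}(\vk O);\ \vk O\in D},\qquad b(\vt,N)=2\ln\TT(\vt,N).
\end{equation}
We abbreviate $\TT(\vt)=\TT(\vt,1)$.

\begin{theo}\label{T1}
Under Assumption A, let $(\vt,N)$ run through any sequence along which $\tmax$ is bounded away from zero and $N+\tmin\to\infty$. Then, for every continuous $f:[0,1]\to\R$,
\begin{equation}\label{main}
\pk{\sup_{t\in[0,1]}\bigl(\zeta_{\vt}(t)+f(t)\bigr)\le b(\vt,N)}^N\to\exp\Bigl(-\int_0^1e^{f(t)/2}\,dt\Bigr).
\end{equation}
In particular, $\pk{M(\vt)\le b(\vt,N)+2x}^N\to\exp(-e^{-x})$ for all $x\in\R$.
\end{theo}

For $N=1$ this is a Gumbel limit theorem as $\tmin\to\infty$. For $N\to\infty$ it says that the $(1-1/N)$-quantile of $M(\vt)$ equals $b(\vt,N)+o(1)$, uniformly over all $\vt$ with $\tmax\ge\eps$, for any fixed $\eps>0$. The next result is phrased in terms of the threshold. Let
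$$\Lambda(\vt,v)=\HH\,\psi(v)\,\E{\sigma_{\vt}(\vk O);\ \sum_{i:\,\theta_i>\theta_j}O_i^2\ge\frac2v\ln\frac{2+\tmax}{2+\theta_j}\ \text{ for }1\le j\le m}.$$

\begin{theo}\label{T2}
Under Assumption A, for every $\eps\in(0,1)$,
$$\pk{M(\vt)>v}\sim1-e^{-\Lambda(\vt,v)},\qquad v\to\infty,$$
uniformly over all $\vt$ with $\tmax\ge\eps$ and $(2+\tmax)/(2+\tmin)\le e^{(1-\eps)v/2}$.
\end{theo}

We turn to the case where $N=1$ and some speeds stay bounded. For $\vv\in[0,\infty]^m$ let $\mathcal S=\{i:\vartheta_i<\infty\}$, and let $\mathcal V(\vv)$ be the volume of
$$\Bigl\{\vk y\in\R^{\mathcal S}:\ \sum_{i:\,\vartheta_i\le\vartheta_j}y_i^2\le2\ln(2+\vartheta_j)\ \text{ for }j\in\mathcal S\Bigr\}.$$
Put $Y(\vv)=1$ if $\mathcal S$ is empty, and otherwise
$$Y(\vv)=\frac{(2\pi)^{|\mathcal S|/2}}{\mathcal V(\vv)}\int_0^1\exp\Bigl(\frac12\sum_{i\in\mathcal S}X_i^2(\vartheta_it)\Bigr)dt.$$

\begin{theo}\label{T3}
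Under Assumption A, let $\vt\to\vv\in[0,\infty]^m$, where at least one $\vartheta_i$ is infinite. Then
$$\pk{M(\vt)\le b(\vt,1)+2x}\to\E{\exp\bigl(-e^{-x}Y(\vv)\bigr)},\qquad x\in\R.$$
Equivalently, $e^{M(\vt)/2}/\TT(\vt)\todis Y(\vv)/E$.
\end{theo}

Finally, we let the speeds be random and possibly dependent. We say that a random variable has \emph{tail index} $\lambda$ if its survival function is regularly varying at infinity with index $-\lambda$.

\begin{theo}\label{T4}
Under Assumption A, let $\vT$ be a random vector in $[0,\infty)^m$, independent of the $X_i$.

i) As $v\to\infty$, $\pk{M(\vT)>v}/\psi(v)\to\HH\E{\sigma_{\vT}(\vk O)}$. The limit is finite if and only if $\E{\Theta_{\max}}<\infty$.

ii) Suppose that $\TT(\vT)$ has tail index $\lambda\in[0,1)$, and that $\vT\,|\,(\TT(\vT)>s)\todis\vT^\infty$ in $[0,\infty]^m$ as $s\to\infty$. Then, with $\vT^\infty$ independent of the $X_i$,
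$$\pk{M(\vT)>v}\sim\Gamma(1-\lambda)\,\E{Y(\vT^\infty)^\lambda}\,\pk{\TT(\vT)>e^{v/2}},\qquad v\to\infty,$$
and the expectation is finite.
\end{theo}

\section{Discussions}
The set $D$ has a simple meaning. In $N$ independent copies of the process, the components no faster than the $j$th have about $e^{\ell_j/2}$ independent chances to be large. Their squares therefore never add up to much more than $\ell_j$, whereas the overall maximum is close to $\ell$. Directions outside $D$ contribute to the mean number of exceedances, but only through rare episodes in which the slow components are unusually large and the fast ones cross the remaining gap many times. Since the Gaussian density is constant on spheres, these directions can carry a fixed share of the mean. No fine tuning of parameters is needed, in contrast to the Gaussian random energy models mentioned above.

Theorem \ref{T2} locates the point at which \eqref{old} breaks down. Within the range of that theorem,
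$$\Lambda(\vt,v)\sim\HH\E{\sigma_{\vt}(\vk O)}\psi(v)\quad\text{if and only if}\quad \ln\frac{2+\tmax}{2+\tmin}=o(v).$$
To see this, order the speeds decreasingly, so that $\theta_1|o_1|^{2/\alpha}\le\sigma_{\vt}(\vk o)\le\theta_1$, and let $y=\frac2v\ln\frac{2+\theta_1}{2+\theta_m}$. The excluded set of directions contains $\{o_m^2>1-y\}$ and is contained in $\{o_1^2<y\}$.

By Theorem \ref{T3}, compactness of $[0,\infty]^m$ and \eqref{order} below, as $\tmax\to\infty$,
$$M(\vt)=2\ln\tmax+\Bigl(\frac2\alpha-2\Bigr)\ln\ln\tmax+\sum_{i=1}^m\ln\ln(3+\theta_i)+O_p(1).$$
Thus a slower component with large speed $\theta_i$ adds $\ln\ln\theta_i$ to the supremum. Formula \eqref{old} would credit it with $\ln\ln\tmax$.

The condition $N+\tmin\to\infty$ in Theorem \ref{T1} cannot be replaced by $N+\tmax\to\infty$, even after a change of normalization. Indeed, let $\mathcal S\ne\emptyset$ in Theorem \ref{T3} and put $V=Y(\vv)/E$. Then $x\pk{V>x}\to\E{Y(\vv)}=\infty$, while $\pk{V>x}=O(x^{-\kappa})$ for all $\kappa<1$ by \eqref{moment} below. Hence $\ln V$ is not Gumbel distributed.

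\section{Applications}
Assumption A remains in force, and random speeds are independent of the $X_i$.

\medskip
\underline{\bf Speeds of different polynomial orders}: Let $1=\beta_1=\cdots=\beta_k>\beta_{k+1}\ge\cdots\ge\beta_m>0$, where $1\le k<m$. Let $(W_k,\ldots,W_m)$ be Dirichlet distributed with parameters $(k/2+1/\alpha,1/2,\ldots,1/2)$. Define the ballot probability
$$\mathcal B=\pk{W_j+\cdots+W_m\le\beta_j\ \text{ for }k<j\le m}\in(0,1),$$
and put
$$\mathcal K=\frac{2^{1-m/2}\,\Gamma(k/2+1/\alpha)}{\Gamma(k/2)\,\Gamma(m/2+1/\alpha)}\,\HH .$$

\begin{prop}\label{P1}
Let $b_n=2\ln\bigl(\mathcal Kn(2\ln n)^\nu\bigr)$. Then
$$\lim_{n\to\infty}\pk{M(n^{\beta_1},\ldots,n^{\beta_m})\le b_n+2x}=\exp(-\mathcal Be^{-x}),\qquad x\in\R.$$
If $S\ge0$ has tail index $\lambda\in[0,1)$, then
$$\pk{M(S^{\beta_1},\ldots,S^{\beta_m})>v}\sim\Gamma(1-\lambda)\,(\mathcal B\mathcal K)^\lambda\,\pk{S>v^{-\nu}e^{v/2}},\qquad v\to\infty.$$
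\end{prop}

Here $b_n$ is the centering suggested by \eqref{old}, so $\mathcal B$ acts as an extremal index. Take $\alpha=2$ and $k=1$. For $m=2$ we get $\mathcal B=\sqrt{\beta_2}$. For $m=2j+1$, let the slower components come in pairs with exponents $1/(j+1),\ldots,j/(j+1)$. The $j$ pair sums and $W_1$ are then exchangeable, and almost surely exactly one of their cyclic shifts satisfies the constraints. Hence $\mathcal B=2/(m+1)$.

\medskip
\underline{\bf Independent heavy-tailed speeds}: In this model a high value is produced by one very fast clock. The other components affect only the constant.

\begin{prop}\label{P2}
Let $\Theta_1,\ldots,\Theta_m$ be i.i.d.\ with tail index $\lambda\in(0,1)$, and put
$$\mathcal J_i=\int_0^1\exp\Bigl(\frac12\sum_{j\ne i}X_j^2(\Theta_jt)\Bigr)dt.$$
Then $\E{\mathcal J_i^\lambda}<\infty$ and, as $v\to\infty$,
$$\pk{M(\vT)>v}\sim\Gamma(1-\lambda)\bigl(\sqrt{2/\pi}\,\HH\bigr)^\lambda\Bigl(\sum_{i=1}^m\E{\mathcal J_i^\lambda}\Bigr)\pk{\Theta_1>v^{1/2-1/\alpha}e^{v/2}}.$$
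\end{prop}

\underline{\bf Independent speeds at the boundary of integrability}: Here all exponential scales of the fastest speed up to $e^{v/2}$ contribute.

\begin{prop}\label{P3}
Let $\Theta_1,\ldots,\Theta_m$ be i.i.d.\ with $\pk{\Theta_1>x}\sim A/x$ as $x\to\infty$, where $A>0$. Then
$$\pk{M(\vT)>v}\sim\frac{mA}2\,\HH\,\E{|O_1|^{2+2/\alpha}}\,v\,\psi(v),\qquad v\to\infty.$$
\end{prop}

Without the restriction on directions, the calculation would give $\E{|O_1|^{2/\alpha}}$ in place of $\E{|O_1|^{2+2/\alpha}}$. This is too large by the factor $(m\alpha+2)/(\alpha+2)$.

\section{Proofs}
We write $x\asymp y$ if $x/y$ lies between two positive constants. Let $s_j(\vk x)=\sum_{i\ge j}x_i^2$. For $1\ge\tau_2\ge\cdots\ge\tau_m>0$ and $z>0$ put
$$D_z=\{\vk o:\ |\vk o|=1,\ s_j(\vk o)\le z\tau_j\text{ for }2\le j\le m\}.$$

\begin{lem}\label{L1}
For $z\in[1/2,2]$ we have $\pk{\vk O\in D_z}\asymp\prod_{j\ge2}\tau_j^{1/2}$, with constants depending only on $m$. Moreover,
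$$\gamma(\delta):=\delta+\sup_{\tau_2,\ldots,\tau_m}\frac{\pk{\vk O\in D_{1+2\delta}\setminus D_{1-2\delta}}}{\pk{\vk O\in D_1}}\to0,\qquad\delta\downarrow0.$$
\end{lem}

\begin{lem}\label{L2}
Let $(U,U')$ be a Gaussian vector with $N(0,1)$ margins and correlation $\rho$, and let $\kappa=|\rho|/(1+|\rho|)$. For $l\ge1$,
$$\E{e^{(1-\kappa)(U^2+U'^2)/2};\ U^2\le l,\ U'^2\le l}\le2l.$$
If $|\rho|<1$ and $u,u'>0$, then
$$\pk{|U|>u,\ |U'|>u'}\le\frac{3}{uu'\sqrt{1-\rho^2}}\,e^{-(1-\kappa)(u^2+u'^2)/2}.$$
\end{lem}

If $\theta_1\ge\cdots\ge\theta_m$ and $\tau_j=\ell_j/\ell$, then $D=D_1$. We have $\sigma_{\vt}\le\theta_1$ on the sphere and $\sigma_{\vt}\ge2^{-1/\alpha}\theta_1$ on $D_{1/2}$. Hence Lemma \ref{L1} gives, with constants depending only on $m$ and $\alpha$,
\begin{equation}\label{order}
\E{\sigma_{\vt}(\vk O);\ \vk O\in D_1}\asymp\theta_1\pk{\vk O\in D_1},\qquad
\TT(\vt,N)\asymp N\theta_1\ell^{1/\alpha-1/2}\prod_{j\ge2}\ell_j^{1/2}.
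\end{equation}
It also shows that multiplying each $\tau_j$ by $1+o(1)$ multiplies the expectation in \eqref{order} by $1+o(1)$.

Let $Z$ be a centered Gaussian process with covariance $t^\alpha+s^\alpha-|t-s|^\alpha$, and put
$$g_K(a)=\pk{E+Z(ak)-(ak)^\alpha\le0\ \text{ for }1\le k\le K},\qquad g=\lim_{K\to\infty}g_K.$$
A union bound shows that the convergence is uniform on compact subsets of $(0,\infty)$. We use the representation $\HH=\lim_{a\downarrow0}g(a)/a$ from \cite{Albin,AC}. Thus $\omega(a):=\sup_{0<a'\le a}|g(a')/a'-\HH|\to0$ as $a\downarrow0$. For Dudley's entropy bound and the Borell--TIS inequality we refer to \cite{AT}.

\medskip
\proofof{Theorem}{T1} Passing to subsequences and relabelling, we may assume that $\theta_1\ge\cdots\ge\theta_m$, and that $N$ either is constant or tends to infinity. Note that $\ell_m\to\infty$. All inequalities below hold sufficiently far along the sequence. Constants $C,c>0$ may depend on $m$, the $r_i$, $f$ and $\inf\theta_1$; any further dependence is shown by a subscript. Since $r_i(t)=-1$ would force $r_i(2t)=1$, we have $\sup_{t\ge t_0}|r_i(t)|<1$ for each $t_0>0$.

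Extend $f$ by $f(1)$ to the right of $1$, and put
$$b=b(\vt,N),\qquad v_t=b-f(t),\qquad q=\frac1{\theta_1\ell^{1/\alpha}},\qquad p=\pk{\vk O\in D_1}\oG(b).$$
By \eqref{order}, $b=\ell+O(\ln\ell)$. Consequently
\begin{equation}\label{norm}
N\HH\ell^{1/\alpha}\oG(b)\,\E{\sigma_{\vt}(\vk O);\ \vk O\in D_1}\to1,\qquad
p\asymp\frac qN\asymp\ell^{-1/2}e^{-b/2}\prod_{j\ge2}\ell_j^{1/2}.
\end{equation}

Write $\vk X(t)=(X_i(\theta_it))_{i\le m}$, $\zeta(t)=|\vk X(t)|^2$ and $\vk O(t)=\vk X(t)/|\vk X(t)|$. Define $\vk\Delta_t$ by
$$\vk X(t+s)=R(s)\vk X(t)+\vk\Delta_t(s),\qquad R(s)=\mathrm{diag}\bigl(r_i(\theta_is)\bigr).$$
Then $\zeta(t)$, $\vk O(t)$ and the process $\vk\Delta_t$ are independent, and
\begin{equation}\label{tri}
\sqrt{s_j(\vk X(t+s))}\le\sqrt{s_j(\vk X(t))}+|\vk\Delta_t(s)|,\qquad1\le j\le m.
\end{equation}
Also $\vk\Delta_t(0)=0$ and $\E{|\vk\Delta_t(s)-\vk\Delta_t(s')|^2}\le C(\theta_1|s-s'|)^\alpha$.

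We work with $N$ independent copies of $\vk X$, each on its own copy of $[0,1]$, and suppress the label of the copy. Fix $a,\delta,\eps\in(0,1/4)$. Let $\GG$ consist of the multiples of $aq$ in all $N$ copies of $[0,1)$. By \eqref{norm}, $|\GG|\,p\le C/a$. Cut each copy into $\lceil\theta_1\rceil$ intervals of equal length $h$, so that $c\le\theta_1h\le1$, and remove from each interval its final part of length $\delta h$. The grid points left in one interval form a \emph{block}. Let $\GG'$ be the union of the blocks.

Choose a smooth $\phi:\R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. Put
$$F_t(\vk x)=\phi(|\vk x|^2-v_t)\,\phi(2\ell-|\vk x|^2)\prod_{j\ge2}\phi\bigl((1-\delta)\ell_j-s_j(\vk x)\bigr),\qquad
\Pi=\E{\prod_{t\in\GG'}\bigl(1-F_t(\vk X(t))\bigr)}.$$
Define the events
$$A_t^-=\{v_t+\delta<\zeta(t)\le v_t+\sqrt\ell,\ \vk O(t)\in D_{1-2\delta}\},\qquad A_t^+=\{\zeta(t)>v_t,\ \vk O(t)\in D_{1+2\delta}\}.$$
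Since $v_t\sim\ell$ and $\ell_m\to\infty$,
\begin{equation}\label{sand}
\vk1(A_t^-)\le F_t(\vk X(t))\le\vk1(A_t^+),\qquad\pk{A_t^+}\le Cp,\qquad\pk{A_t^+\setminus A_t^-}\le C\gamma(\delta)p.
\end{equation}

\emph{Step 1: reduction to the grid.} Denote the left side of \eqref{main} by $P(f)$. We claim that
\begin{equation}\label{step1}
P(f)\le\Pi\le P(f-2\eps)+\frac Ca\Bigl(\gamma(\delta)+e^{-c\eps^2/a^\alpha}\Bigr)+o(1).
\end{equation}
The first inequality is clear. For the second, fix $j\ge2$ and cover the $N$ copies of $[0,1]$ by at most $e^{\ell_j/2}$ intervals, on each of which $\theta_jt$ increases by at most $1$. On such an interval, $\sup_t\sqrt{s_j(\vk X(t))}$ is the supremum of the Gaussian field $\sum_{i\ge j}o_iX_i(\theta_it)$ over $t$ and unit vectors $(o_j,\ldots,o_m)$. This field has unit variance and its expected supremum is at most $C$. By the Borell--TIS inequality,
$$\pk{s_j(\vk X(t))>(1+\delta)\ell_j\text{ for some }t}\le\exp\Bigl(\frac{\ell_j}2-\frac12\bigl(\sqrt{(1+\delta)\ell_j}-C\bigr)^2\Bigr)\to0.$$
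Next let $\xi_t=3\sqrt\ell\sup_{0\le s\le aq}|\vk\Delta_t(s)|$. Dudley's bound and the Borell--TIS inequality give $\pk{\xi_t\ge x}\le Ce^{-cx^2/a^\alpha}$. As $|\GG|\le e^\ell$, we may discard an event of probability $o(1)$ and assume that $\xi_t\le\ell^{3/4}$ and $s_j(\vk X(t))\le(1+\delta)\ell_j$ for all $t\in\GG$ and $j\ge2$.

Suppose that $\zeta(s)>v_s+2\eps$ for some $s\in[t,t+aq]$ with $t\in\GG$. By \eqref{tri} and the uniform continuity of $f$, we have $\zeta(t)\ge v_t+\eps-\xi_t$, and hence $\vk O(t)\in D_{1+2\delta}$. So either $A_t^+$ occurs, or
$$\vk O(t)\in D_2,\qquad\eps\le\xi_t\le\ell^{3/4},\qquad v_t-\xi_t\le\zeta(t)\le v_t.$$
For $0\le z\le\ell^{3/4}$ the density of $\zeta(t)$ at $v_t-z$ is at most $C\oG(b)e^{z/2}$. By independence and the Cauchy--Schwarz inequality, the second alternative has probability at most
$$Cp\,\E{e^{\xi_t/2};\ \xi_t\ge\eps}\le Cp\,e^{-c\eps^2/a^\alpha}.$$
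By \eqref{sand}, the probability that some $A_t^+$, $t\in\GG$, occurs while no $A_t^-$, $t\in\GG'$, does is at most $C\gamma(\delta)/a$. The product defining $\Pi$ vanishes if some $A_t^-$, $t\in\GG'$, occurs. This proves \eqref{step1}.

\medskip
\emph{Step 2: a single block.} For a block $I$ let $\pi_I=1-\E{\prod_{t\in I}(1-F_t(\vk X(t)))}$. By \eqref{sand}, $\max_I\pi_I\le C/(aN\theta_1)\to0$. We claim that
\begin{equation}\label{step2}
\limsup\Bigl|\sum_I\pi_I-\int_0^1e^{f(t)/2}dt\Bigr|\le C\omega(a)+\frac{C\gamma(\delta)}a.
\end{equation}
Let $B_{t,k}=\{\zeta(t+kaq)>v_{t+kaq}\}$ and $P_{t,K}=\pk{A_t^-\setminus\bigcup_{k=1}^KB_{t,k}}$.

We first bound $\pk{A_t^-\cap B_{t,k}}$ for $s=kaq\le h$. Put $w=(ak)^\alpha=\ell(\theta_1s)^\alpha$. We have $1-r_1^2(\theta_1s)\ge4c_0w/\ell$ for a constant $c_0>0$. On $A_t^-$ we have $X_1^2(\theta_1t)\ge\delta\ell$, and so
$$|R(s)\vk X(t)|^2\le\zeta(t)-4c_0\delta w.$$
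The part of $A_t^-$ on which $\zeta(t)>v_t+2c_0\delta w$ has probability at most $Cpe^{-c\delta w}$. On the remaining part, $|R(s)\vk X(t)|^2\le v_{t+s}-c_0\delta w$ once $k$ exceeds a constant depending on $a$, $\delta$ and $f$. There $B_{t,k}$ requires $|\vk\Delta_t(s)|\ge c\delta w/\sqrt\ell$, while the coordinates of $\vk\Delta_t(s)$ have variance at most $Cw/\ell$. Therefore, for such $k$,
$$\pk{A_t^-\cap B_{t,k}}\le Cp\,e^{-c\delta^2(ak)^\alpha}.$$
Decomposing according to the last $t\in I$ with $\zeta(t)>v_t$, we get for large fixed $K$
\begin{equation}\label{low}
\pi_I\ge\sum_{t\in I}\Bigl(P_{t,K}-Cp\sum_{k>K}e^{-c\delta^2(ak)^\alpha}\Bigr).
\end{equation}

For an upper bound, note that by \eqref{tri} the event $A_t^-\cap B_{t,k}\cap\{|\vk\Delta_t(kaq)|\le1\}$ implies $A^+_{t+kaq}$. For fixed $k$, $\vk\Delta_t(kaq)\to0$ in probability. Decomposing according to the last $t\in I$ at which $A_t^+$ occurs, and using \eqref{sand}, we get
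\begin{equation}\label{up}
\pi_I\le CKp+\sum_{t\in I}\bigl(P_{t,K}+C\gamma(\delta)p+o(p)\bigr).
\end{equation}
The terms $CKp$ come from the last $K$ points of each block. Their sum over all blocks is $O(K\ell^{-1/\alpha})$.

It remains to evaluate $P_{t,K}$. Given $\zeta(t)>v_t$ and $\vk O(t)=\vk o\in D_{1-2\delta}$, we have $(\zeta(t)-v_t)/2\todis E$ and
$$\frac{\zeta(t+s)-\zeta(t)}2=\sqrt{\zeta(t)}\sum_io_ir_i(\theta_is)\Delta_{t,i}(s)-\frac{\zeta(t)}2\sum_io_i^2\bigl(1-r_i^2(\theta_is)\bigr)+\frac{|\vk\Delta_t(s)|^2}2.$$
Put $\varsigma(\vk o)=\sigma_{\vt}(\vk o)/\theta_1\in[\delta^{1/\alpha},1]$. Consider any subsequence along which $\vk o$ and the ratios $\theta_i/\theta_1$ converge, and let $\varsigma$ be the limit of $\varsigma(\vk o)$. By \eqref{loc}, the right side at $s=kaq$ converges in distribution, jointly in $k\le K$ and independently of $E$, to $Z(a\varsigma k)-(a\varsigma k)^\alpha$. By compactness we obtain, uniformly in $t$,
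$$P_{t,K}=e^{f(t)/2}\,\oG(b)\,\E{g_K(a\varsigma(\vk O));\ \vk O\in D_{1-2\delta}}+O(\delta p)+o(p).$$
Moreover, $|g(a\varsigma)-\HH a\varsigma|\le a\omega(a)$ for $0<\varsigma\le1$, and
$$\sum_{t\in\GG'}e^{f(t)/2}=\frac N{aq}\Bigl(\int_0^1e^{f(t)/2}dt+O(\delta)+o(1)\Bigr).$$
Sum \eqref{low} and \eqref{up} over the blocks, pass to the limit along the sequence, and then let $K\to\infty$. In view of Lemma \ref{L1} and \eqref{norm}, this yields \eqref{step2}.

\medskip
\emph{Step 3: different blocks.} We show that, for fixed $a$ and $\delta$,
\begin{equation}\label{step3}
\Pi-\prod_I(1-\pi_I)\to0.
\end{equation}
Recall the Gaussian interpolation formula behind the Slepian and Berman inequalities (see \cite[Section 2.2]{AT}). If $\vk U^y$ is centered Gaussian with covariance $y\Sigma^1+(1-y)\Sigma^0$, and $\Phi$ is smooth with bounded derivatives, then
$$\E{\Phi(\vk U^1)}-\E{\Phi(\vk U^0)}=\frac12\sum_{k,l}(\Sigma^1_{kl}-\Sigma^0_{kl})\int_0^1\E{\partial_k\partial_l\Phi(\vk U^y)}dy.$$
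We apply it to $\Phi=\prod_{t\in\GG'}(1-F_t)$, comparing $(\vk X(t))_{t\in\GG'}$ with its version having independent blocks. Observe that $|\partial_iF_t|\le C_\delta\sqrt{\ell_i}$, and that $\partial_iF_t$ vanishes outside
$$\mathcal A_t=\{\vk x:\ |\vk x|^2>v_t,\ s_j(\vk x)\le(1-\delta)\ell_j\text{ for }j\ge2\}.$$
Hence the absolute value of the difference in \eqref{step3} is at most
\begin{equation}\label{comp}
C_\delta\sum_{s,t}\Bigl(\sum_{i=1}^m\ell_i|\rho_i|\Bigr)\sup_{0\le y\le1}\pk{\vk U\in\mathcal A_s,\ \vk U'\in\mathcal A_t}.
\end{equation}
Here $s,t$ lie in different blocks of the same copy, $d=|t-s|\in[\delta h,1]$, and $\rho_i=r_i(\theta_id)$. The pairs $(U_i,U_i')$ are independent and Gaussian, with $N(0,1)$ margins and correlations $y\rho_i$. Since $\theta_1d\ge c\delta$, we have $|\rho_1|\le1-c_\delta$.

Put $\kappa_i=|\rho_i|/(1+|\rho_i|)$. Let $Q(d)$ be the supremum of $\sum_i\kappa_ie_i$ over all $e_1,\ldots,e_m\ge0$ such that
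\begin{equation}\label{poly}
e_1\ge\frac{\delta\ell}2,\qquad\sum_ie_i\le b+\|f\|_\infty,\qquad\sum_{i\ge j}e_i\le(1-\delta)\ell_j\quad(j\ge2).
\end{equation}
To bound the probability in \eqref{comp}, condition on the coordinates $i\ge2$. We may assume that they satisfy the constraints on $s_j$ in $\mathcal A_s$ and $\mathcal A_t$. Set
$$u^2=v_s-s_2(\vk U),\quad u'^2=v_t-s_2(\vk U'),\quad e_1=\frac{u^2+u'^2}2,\quad e_i=\frac{U_i^2+U_i'^2}2\quad(i\ge2).$$
Then $u^2,u'^2\ge\delta\ell/2$, $\sum_ie_i=(v_s+v_t)/2$, and \eqref{poly} holds. Let $\kappa_i'=y|\rho_i|/(1+y|\rho_i|)\le\kappa_i$. By the second part of Lemma \ref{L2}, the conditional probability is at most
$$C_\delta\ell^{-1}e^{-(1-\kappa_1')e_1}\le C_\delta\ell^{-1}e^{-b}e^{Q(d)}\prod_{i\ge2}e^{(1-\kappa_i')e_i}.$$
The first part of that lemma and \eqref{norm} bound the unconditional probability by $C_\delta p^2e^{Q(d)}$. Thus \eqref{comp} is at most
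$$C_\delta\,p^2\sum_{s,t}\Psi(d),\qquad\Psi(d):=e^{Q(d)}\sum_i\ell_i|\rho_i|.$$

The key estimate is that, for some $\eta\in(0,1)$ depending on $\delta$,
\begin{equation}\label{key}
\Psi(d)\le C_\delta(N/d)^{1-\eta},\qquad\delta h\le d\le1.
\end{equation}
Put $L=2\ln(N/d)\ge0$, and choose $t_0\ge2$ such that $|r_i|\le\delta/(16m)$ on $[t_0,\infty)$ for all $i$. Note that \eqref{poly} implies $e_i\le2\ell_i$. We divide the indices into three classes.
\begin{itemize}
\item[(a)] $\theta_id\le t_0$. Then $N(2+\theta_i)\le(2+t_0)N/d$, so $\ell_i\le L+C_\delta$.
\item[(b)] $\theta_id>t_0$ and $\ell_i\le2L$. Then $\kappa_ie_i\le\delta L/(4m)$.
\item[(c)] $\theta_id>t_0$ and $\ell_i>2L$. Then $\theta_i>2$, so $\theta_id\ge\frac12e^{(\ell_i-L)/2}\ge\frac12e^{\ell_i/4}$. Berman's condition gives $\ell_i|\rho_i|\le C$, and hence $\kappa_ie_i\le C$.
\end{itemize}
In particular, $\sum_i\ell_i|\rho_i|\le C_\delta(1+L)$. Class (a) is either empty or of the form $\{j,\ldots,m\}$. If it does not contain $1$, then \eqref{poly} and $\kappa_i\le1/2$ bound its contribution to $Q(d)$ by $(1-\delta)L/2+C_\delta$. In that case
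$$Q(d)\le\Bigl(1-\frac\delta2\Bigr)\frac L2+C_\delta.$$
If class (a) contains $1$, then $\ell\le L+C_\delta$. Using $\kappa_1\le1/2-c_\delta$, $e_1\ge\delta\ell/2$ and $b\sim\ell$, we get
$$Q(d)\le\frac{b+\|f\|_\infty}2-c_\delta\frac{\delta\ell}2\le(1-c_\delta')\frac L2+C_\delta.$$
This proves \eqref{key}.

By \eqref{key} and $p\asymp q/N$, for any $d_0\in(0,1]$,
$$p^2\sum_{s,t:\ d\le d_0}\Psi(d)\le C_\delta\frac{Np^2}{(aq)^2}\int_0^{d_0}\Bigl(\frac Nx\Bigr)^{1-\eta}dx\le\frac{C_\delta}{a^2}\Bigl(\frac{d_0}N\Bigr)^\eta.$$
If $N\to\infty$, the choice $d_0=1$ gives \eqref{step3}. If $N$ is constant, then every $\theta_i\to\infty$ and $\ell_i\sim2\ln\theta_i$. By Berman's condition $\ell_i|\rho_i|\to0$, and hence $\Psi(d)\to0$, uniformly in $d\in[d_0,1]$. Since $p^2|\GG|^2\le C/a^2$, the pairs with $d>d_0$ contribute $o(1)$. Letting $d_0\downarrow0$ gives \eqref{step3} in this case too.

\medskip
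Now combine \eqref{step1}, \eqref{step2} and \eqref{step3}, and let first $\delta\downarrow0$ and then $a\downarrow0$. We obtain
$$\limsup P(f)\le\exp\Bigl(-\int_0^1e^{f(t)/2}dt\Bigr)\le\liminf P(f-2\eps).$$
Applying the second inequality to $f+2\eps$ and letting $\eps\downarrow0$ proves \eqref{main}. \QED

\proofof{Theorem}{T2} It suffices to consider sequences $(\vt,v)$ with $\theta_1\ge\cdots\ge\theta_m$, along which $\Lambda=\Lambda(\vt,v)$ is bounded or tends to infinity. Put $d_j=2\ln((2+\theta_1)/(2+\theta_j))$. The constraints defining $\Lambda$ read $s_j(\vk O)\le1-d_j/v$, and $1-d_j/v\ge\eps$. Hence $\Lambda\asymp\theta_1\psi(v)$, with constants depending on $\eps$.

If $\Lambda$ is bounded, take $N=\lceil1/\Lambda\rceil$. Then $N\Lambda\asymp1$, so $\ell=v+O(\ln v)$ and $\ell_m=\ell-d_m\to\infty$. Further, $\ell_j/\ell=1-d_j/\ell\sim1-d_j/v$. By the remark after \eqref{order}, $\TT(\vt,N)e^{-v/2}\sim N\Lambda$. The convergence in Theorem \ref{T1} is uniform in $x$, so $\pk{M(\vt)\le v}^N=e^{-N\Lambda}+o(1)$. Thus $-\ln\pk{M(\vt)\le v}\sim\Lambda$, as required.

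If $\Lambda\to\infty$, fix $A>0$ and choose $v'>v$ with $\theta_1\psi(v')=A$. The first case applies to $(\vt,v')$ and gives $\liminf\pk{M(\vt)>v}\ge1-e^{-c_\eps A}$. Let $A\to\infty$. \QED

\proofof{Theorem}{T3} If $\mathcal S$ is empty, this is Theorem \ref{T1}. Otherwise we may assume that $\theta_1\ge\cdots\ge\theta_m$ and $\mathcal S=\{k+1,\ldots,m\}$. Let $\vt'=(\theta_1,\ldots,\theta_k)$, and define $\TT(\vt')$ with $k$ in place of $m$. Almost surely, $\sum_{i>k}X_i^2(\theta_it)$ converges uniformly on $[0,1]$ to $f(t)=\sum_{i>k}X_i^2(\vartheta_it)$. Conditioning on $X_{k+1},\ldots,X_m$ and applying Theorem \ref{T1} to the first $k$ components, we get
\begin{equation}\label{fast}
\frac{e^{M(\vt)/2}}{\TT(\vt')}\todis\frac1E\int_0^1e^{f(t)/2}dt.
\end{equation}

It remains to compare $\TT(\vt)$ with $\TT(\vt')$. Write $\vk O=(\sqrt{1-|\vk O''|^2}\,\vk O',\vk O'')$, where $\vk O'$ is uniform on the unit sphere of $\R^k$ and independent of $\vk O''$. The density of $\vk O''$ is continuous at the origin, where it equals $\Gamma(m/2)/(\Gamma(k/2)\pi^{(m-k)/2})$. The constraints in $D$ with $j>k$ involve only $\vk O''$. They force $|\vk O''|^2\le C/\ell$, and their probability is asymptotic to
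$$\frac{\Gamma(m/2)}{\Gamma(k/2)}\,\frac{\mathcal V(\vv)}{(\pi\ell)^{(m-k)/2}}.$$
When they hold, we have for $j\le k$
$$s_j(\vk O')\le s_j(\vk O)\le s_j(\vk O')+\frac C\ell,\qquad
\Bigl(1-\frac C\ell\Bigr)\sigma_{\vt'}^\alpha(\vk O')\le\sigma^\alpha_{\vt}(\vk O)\le\sigma^\alpha_{\vt'}(\vk O').$$
Since $\ell_k\to\infty$, the remark after \eqref{order} applies. Inserting this in \eqref{defT} gives $\TT(\vt)/\TT(\vt')\to(2\pi)^{-(m-k)/2}\mathcal V(\vv)$, and the claim follows from \eqref{fast}. \QED

\proofof{Theorem}{T4} i) For $\vt\ne\vk0$, $M(\vt)$ is the supremum of $\zeta_{\vt/\tmax}$ over $[0,\tmax]$. Cover this interval by unit intervals and use Theorem \ref{T2}. This gives $C$ and $v_0$ such that
\begin{equation}\label{dom}
\pk{M(\vt)>v}\le C(1+\tmax)\psi(v)\qquad\text{for all }\vt\text{ and }v\ge v_0;
\end{equation}
the case $\vt=\vk0$ is trivial. Likewise $\pk{M(\vt)>v}/\psi(v)\to\HH\E{\sigma_{\vt}(\vk O)}$ for each fixed $\vt$. Since $\E{\sigma_{\vt}(\vk O)}\asymp\tmax$, the claim follows by dominated convergence if $\E{\Theta_{\max}}<\infty$, and by Fatou's lemma otherwise.

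ii) By Theorem \ref{T1} there is $N_0$ such that $\pk{e^{M(\vt)/2}>\TT(\vt,N)}\le2/N$ whenever $N\ge N_0$ and $\tmax\ge1$. By \eqref{order}, $\TT(\vt,N)\le CN(1+\ln N)^\nu\,\TT(\vt)$. Hence, for each $\kappa\in(0,1)$,
\begin{equation}\label{moment}
\pk{e^{M(\vt)/2}>x\TT(\vt)}\le C_\kappa x^{-\kappa},\qquad x>0,\ \tmax\ge1.
\end{equation}
We now argue as in Breiman's lemma \cite{Breiman}. Put $\Xi=\TT(\vT)$, $V=e^{M(\vT)/2}/\Xi$ and $s=e^{v/2}$, and fix $\kappa\in(\lambda,1)$ and $\eps>0$. By \eqref{dom}, the event $\{\Theta_{\max}<1\}$ contributes $o(\pk{\Xi>s})$. By \eqref{moment} and Karamata's theorem, for large $s$,
\begin{equation}\label{small}
\pk{M(\vT)>v,\ \Theta_{\max}\ge1,\ \Xi\le\eps s}\le C_\kappa s^{-\kappa}\E{\Xi^\kappa;\ \Xi\le\eps s}\le C\eps^{\kappa-\lambda}\pk{\Xi>s}.
\end{equation}
For continuous $\varphi$ on $[0,\infty]^m$ and $x\ge1$, the assumptions give
$$\E{\varphi(\vT)\vk1(\Xi>x\eps s)\mid\Xi>\eps s}\to x^{-\lambda}\,\E{\varphi(\vT^\infty)}.$$
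Thus, given $\Xi>\eps s$, the ratio $\Xi/(\eps s)$ is asymptotically independent of $\vT$, with limiting survival function $x^{-\lambda}$; for $\lambda=0$ it tends to infinity. As $\TT$ is bounded on bounded sets, $\vT^\infty$ has an infinite coordinate almost surely. By Theorem \ref{T3} and Skorokhod's representation, $V$ converges jointly with this ratio to $V^\infty=Y(\vT^\infty)/E$, and the two limits are independent. Therefore
$$\frac{\pk{\Xi V>s,\ \Xi>\eps s}}{\pk{\Xi>s}}\to\E{\min\bigl(\eps^{-\lambda},(V^\infty)^\lambda\bigr)}.$$
As $\eps\downarrow0$, the right side tends to $\Gamma(1-\lambda)\E{Y(\vT^\infty)^\lambda}$, which is finite by \eqref{moment}. Together with \eqref{small} this proves the claim. \QED

\proofof{Proposition}{P1} For $\theta_i=n^{\beta_i}$ and $N=1$ we have $\ell_j/\ell\to\beta_j$ and $\sigma_{\vt}(\vk o)/n\to(\sum_{i\le k}o_i^2)^{1/\alpha}$. The vector $(\sum_{i\le k}O_i^2,O_{k+1}^2,\ldots,O_m^2)$ is Dirichlet distributed with parameters $(k/2,1/2,\ldots,1/2)$. Weighting its law by the power $1/\alpha$ of the first coordinate raises the first parameter by $1/\alpha$. Hence
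$$\frac1n\E{\sigma_{\vt}(\vk O);\ \vk O\in D}\to\frac{\Gamma(k/2+1/\alpha)\Gamma(m/2)}{\Gamma(k/2)\Gamma(m/2+1/\alpha)}\,\mathcal B,$$
that is, $\TT(\vt)\sim\mathcal B\mathcal Kn(2\ln n)^\nu$. The two claims follow from Theorem \ref{T1} and from Theorem \ref{T4} ii) with $\vT^\infty=(\infty,\ldots,\infty)$. \QED

\proofof{Proposition}{P2} Let $\TT_1(x)=\sqrt{2/\pi}\,\HH x(2\ln(2+x))^{1/\alpha-1/2}$, the function $\TT$ for one component. We repeat the proof of Theorem \ref{T4} ii) with $\Xi=\TT_1(\Theta_{\max})$. This variable has tail index $\lambda$, and
$$\pk{\Xi>e^{v/2}}\sim m\bigl(\sqrt{2/\pi}\,\HH\bigr)^\lambda\pk{\Theta_1>v^{1/2-1/\alpha}e^{v/2}}.$$
By \eqref{order}, \eqref{moment} and independence, the left side of \eqref{small} is at most
$$Cs^{-\kappa}\,\E{\TT_1(\Theta_1)^\kappa;\ \TT_1(\Theta_1)\le\eps s}\Bigl(\E{(\ln(2+\Theta_1))^{\kappa/2}}\Bigr)^{m-1}.$$
The last factor is finite since $\lambda>0$, so the final bound in \eqref{small} still holds. Given $\Xi>\eps s$, the vector $\vT$ converges in law to a copy of itself with one uniformly chosen coordinate $i$ replaced by $\infty$. By \eqref{fast}, the corresponding limit of $V$ is $\mathcal J_i/E$. Its moment of order $\lambda$ is finite, again by \eqref{order} and \eqref{moment}. Averaging over $i$ gives the claim. \QED

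\proofof{Proposition}{P3} We have $\E{\Theta_1;\ \Theta_1\le e^{yv/2}}\sim Ayv/2$ for each $y>0$. Fix $\eps\in(0,1/2)$. For large $v$ the events
$$\Omega_i=\{e^{\eps v/2}\le\Theta_i\le e^{(1-\eps)v/2},\ \Theta_j\le v\text{ for }j\ne i\}$$
are disjoint. By \eqref{dom} and independence, the complement of their union contributes at most
$$m\pk{\Theta_1>e^{v/2}}+C\psi(v)\sum_i\E{1+\Theta_i;\ \Theta_i\le e^{v/2},\ \Omega_i^c}\le(C\eps+o(1))\,v\psi(v).$$
On $\Omega_1$ write $\Theta_1=e^{yv/2}$. The set of directions in $\Lambda(\vT,v)$ lies between $\{o_1^2\ge y\}$ and $\{o_1^2\ge y-o(1)\}$, and $\sigma_{\vT}(\vk o)/\Theta_1\to|o_1|^{2/\alpha}$ uniformly. Since $\Lambda(\vT,v)\to0$, Theorem \ref{T2} gives, uniformly on $\Omega_1$,
$$\pk{M(\vT)>v\mid\vT}\sim\HH\psi(v)\,\Theta_1\,\E{|O_1|^{2/\alpha};\ O_1^2\ge y},$$
where the expectation is over $\vk O$ only. The same holds for the other $\Omega_i$, so their union contributes asymptotically
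$$\frac{mA}2\,\HH\,v\psi(v)\int_\eps^{1-\eps}\E{|O_1|^{2/\alpha};\ O_1^2\ge y}dy.$$
As $\eps\downarrow0$, the integral tends to $\E{|O_1|^{2+2/\alpha}}$. \QED

\section{Appendix}
\proofof{Lemma}{L1} The case $m=1$ is trivial. For $m\ge2$ write $(O_2,\ldots,O_m)=R\vk W$, where $\vk W$ is uniform on the unit sphere of $\R^{m-1}$ and independent of $R\in[0,1]$. The function $H(r)=\pk{R\le r}/r^{m-1}$ extends to a positive continuous function on $[0,2]$. With $\varrho=\min_{j\ge2}(\tau_j/s_j(\vk W))^{1/2}\le1$ we have
$$\pk{\vk O\in D_z}=z^{(m-1)/2}\,\E{\varrho^{m-1}H(\sqrt z\varrho)}.$$
The second claim follows from the uniform continuity and positivity of $H$. For the first, note that $\E{\varrho^{m-1}}$ is a constant multiple of the volume of $\{(y_2,\ldots,y_m):s_j(\vk y)\le\tau_j,\ j\ge2\}$. This set lies between the boxes $\{y_j^2\le\tau_j/m,\ j\ge2\}$ and $\{y_j^2\le\tau_j,\ j\ge2\}$. \QED

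\proofof{Lemma}{L2} By symmetry we may take $\rho\ge0$. For $\rho=1$ the expectation equals $\sqrt{2l/\pi}$. For $\rho<1$ the density of $(U,U')$ is
$$e^{-(1-\kappa)(x^2+x'^2)/2}\,k(x,x'),\qquad k(x,x')=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Bigl(-\frac{\rho(x-x')^2}{2(1-\rho^2)}\Bigr).$$
If $\rho\le1/2$, then $k\le1/(\pi\sqrt3)$. If $\rho>1/2$, then $\int k(x,x')\,dx'\le\pi^{-1/2}$. In both cases the integral of $k$ over $[-\sqrt l,\sqrt l]^2$ is at most $2l$. The second claim follows by bounding $k$ by its maximum and using $\int_{|x|>u}e^{-(1-\kappa)x^2/2}dx\le4u^{-1}e^{-(1-\kappa)u^2/2}$. \QED

\end{document}
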